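# Learning Which Coins Are Biased: When Ideal Model Selection Is Computable

Claude

*Autonomous unpublished manuscript*

Vovk showed that, for the Bernoulli model, a computable estimator minimizes to within an additive constant the length of the two-part code in which the parameter is charged its Kolmogorov complexity. We ask whether this survives when the estimator must also choose among hypotheses. For several coins, with a prescribed family of possible sets of biased coins, it survives if and only if the family is a matroid. Otherwise every computable estimator loses at least $\frac14\log n-O(1)$ bits on some sample of size $n$, and doing better requires solving the halting problem. For data with frequencies bounded away from zero, we extend the characterization to finite unions of exponential families. For any two non-nested families we find the optimal loss to within $O(\log\log n)$. It is attained by a penalty of $\frac14\log n$ per parameter, half of Rissanen's.

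## 1. MAIN RESULTS

Each of $N$ independent coins is tossed $n$ times. Some coins may be biased, and prior knowledge restricts which. This knowledge is a nonempty family $\mathcal F$ of subsets of $\{1,\dots,N\}$, closed under taking subsets; let $\mathcal B$ consist of its maximal members. The parameter set is

$$\Theta:=\bigcup_{S\in\mathcal B}\Theta_S,\qquad \Theta_S:=\{\theta\in[0,1]^N\mid \theta_c=\tfrac12\text{ for all }c\notin S\},$$

and $P_\theta$ is the product of the Bernoulli distributions with parameters $\theta_c$. Our question is:

> For which $\mathcal F$ can an algorithm separate the information about $\theta$ in the data from the noise?

We give it the meaning introduced by Vovk [18]. Logarithms are binary. The signs $\leqslant^+$ and $=^+$ denote inequality and equality to within an additive constant, and $\leqslant^\cdot$ denotes inequality to within a constant factor. Constants may depend on the model and on any computable estimator under consideration, but not on $n$, $\theta$, or the data. We write $K(\cdot\mid n)$ for prefix complexity given $n$ (see [12]). The complexity of a real vector is the least complexity of its Gödel numbers, and is infinite if it has none. For a sample $x\in(\{0,1\}^N)^n$ put

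$$\mathrm{DL}_\theta(x):=-\log P_\theta^n\{x\}+K(\theta\mid n),\qquad \mathrm{DL}(x):=\inf_{\theta\in\Theta}\mathrm{DL}_\theta(x).$$

The two terms of $\mathrm{DL}_\theta(x)$ measure the noise and the useful information.

Vovk proved two theorems for a single coin with $\Theta=[0,1]$. The first says that typical data can be split into these two parts at no cost in length. It extends routinely.

**PROPOSITION 1.** *For every $\mathcal F$, uniformly in $n$ and $\theta\in\Theta$,*

$$\sum_x P^n_\theta\{x\}\,2^{\mathrm{DL}(x)-K(x\mid n)}\leqslant^\cdot 1.$$

The second says that the splitting can be computed. An *estimator* $E$ assigns to each sample a point of $\Theta$, given by a Gödel number. Its *loss* is

$$R_E(n):=\max_x\bigl(\mathrm{DL}_{E(x)}(x)-\mathrm{DL}(x)\bigr),$$

the maximum being over samples of size $n$. Theorem 2 of [18] gives a computable estimator with bounded loss for one coin. For several coins the answer depends on the combinatorics of $\mathcal F$.

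Recall that $\mathcal F$ is a *matroid* if, whenever $S,T\in\mathcal F$ and $|S|<|T|$, some $c\in T\setminus S$ satisfies $S\cup\{c\}\in\mathcal F$.

**THEOREM 1 (Matroid theorem).** *A computable estimator with bounded loss exists if and only if $\mathcal F$ is a matroid.*

For a matroid the estimator chooses the biased coins greedily and rounds their frequencies. It never looks for simple parameter values, yet no simple value under any rival hypothesis beats it by more than a constant. Examples are "at most $s$ coins are biased" and, for coins on the edges of a graph, "the biased coins form a forest."

The smallest family that is not a matroid has $\mathcal B=\{\{1\},\{2,3\}\}$. The next theorem shows how badly Vovk's result fails already for these three coins.

**THEOREM 2.** *Suppose $\mathcal F$ is not a matroid.*

(a) *Every computable estimator satisfies $R_E(n)\geqslant^+\frac14\log n$.*

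(b) *There is a constant $C_0$ such that the halting problem is computable from every estimator satisfying $R_E(n)\leqslant\frac14\log n-C_0$ for all large $n$. Conversely, some estimator with bounded loss is computable from the halting problem.*

## 2. CONNECTIONS WITH RISSANEN'S CRITERION

The criterion of Rissanen [14] and Schwarz [15] chooses among hypotheses by charging $\frac12\log n$ bits per parameter. We now ask how well such a rule can imitate the minimization of $\mathrm{DL}_\theta(x)$. We allow much more general hypotheses, but keep the data away from the boundary.

Let $A$ be a finite alphabet and $\Delta$ the set of strictly positive distributions on $A$. An *exponential family* is a set

$$M=\{p\in\Delta\mid \log p\in f+V\},$$

where $f\in\mathbb R^A$ and $V\subseteq\mathbb R^A$ is a linear space containing the constants. Its dimension is $\dim V-1$. Thus exponential families are the affine subspaces of $\mathbb R^A$ modulo constants.

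Fix a finite collection of at least two families $M_i$, none contained in another, with each $f_i$ computable and each $V_i$ spanned by rational vectors. Now $\Theta:=\bigcup_iM_i$, each distribution serving as its own parameter. Let $d_i$ be the dimension of $M_i$. Let $d_{ij}$ be the dimension of the smallest exponential family $M_{ij}$ containing $M_i$ and $M_j$; embeddings of this kind go back to Cox [6]. For $i\ne j$ put

$$\delta_{ij}:=(d_{ij}-d_i-1)+(d_{ij}-d_j-1)\geqslant0.$$

So $\delta_{ij}=0$ exactly when both families are hyperplanes in $M_{ij}$.

For $q\in\Delta$, let $\pi_i(q)$ maximize $\langle q,\log p\rangle:=\sum_aq(a)\log p(a)$ over $p\in M_i$, and let $\ell_i(q)$ be the maximum. A family is *best at* $q$ if its $\ell_i(q)$ is largest. Two families are *adjacent* if, at some $q\in\Delta$, they are the only two best families and $\pi_i(q)\ne\pi_j(q)$. We call such a $q$ a *witness*. Lemma 4 will show that the adjacency graph is connected. Put

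$$\delta_*:=\max_{i,j\text{ adjacent}}\delta_{ij},\qquad \delta^*:=\max_{i\ne j}\delta_{ij}.$$

Fix a rational $\varepsilon>0$ so small that every adjacent pair has a witness with all coordinates greater than $\varepsilon$. A sample $x\in A^n$ is *regular* if every letter has frequency at least $\varepsilon$. In this section $n$ is large and the maximum defining $R_E(n)$ is over regular samples.

For rational $\lambda$, let $E_\lambda$ be the following computable estimator. Given a sample with frequency vector $q$, it chooses a family maximizing

$$n\ell_i(q)-\lambda d_i\log n$$

to within a constant, and reports $\pi_i(q)$ with accuracy of order $n^{-1/2}$. The rounding is specified in Subsection 4.1.

**THEOREM 3.**

(a) *Every computable estimator satisfies $R_E(n)\geqslant^+\frac14\delta_*\log n$.*

(b) *If $\delta_*=0$, the loss of $E_0$ is bounded.*

(c) *The loss of $E_{1/4}$ is at most $\frac14\delta^*\log n+O(\log\log n)$. If all $d_i$ are equal, the last term can be replaced by $O(1)$.*

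Hence a computable estimator with bounded loss exists if and only if every two adjacent families are hyperplanes in a common exponential family. In every other case the optimal loss has order $\log n$. Its coefficient is determined whenever $\delta_*=\delta^*$, and in particular for two families.

**THEOREM 4 (Half-penalty theorem).** *For two families $M_1,M_2$ and every rational $\lambda$,*

$$R_{E_\lambda}(n)=\Bigl(\frac{\delta_{12}}4+\Bigl|\lambda-\frac14\Bigr|\,|d_1-d_2|\Bigr)\log n+O(\log\log n),$$

*and every computable estimator satisfies $R_E(n)\geqslant^+\frac14\delta_{12}\log n$.*

When the dimensions differ, $\lambda=\frac14$ is the only optimal penalty, and to first order no other computable method improves on it. Rissanen's $\lambda=\frac12$ gives the same coefficient as no penalty at all. For the three coins above, on regular data, the coefficient is $\frac14$ for $\lambda=\frac14$ and $\frac12$ for both $\lambda=0$ and $\lambda=\frac12$.

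We give two applications of Theorem 3. First take $N\geqslant3$ variables with $m\geqslant2$ values each. For each spanning tree $T$ on the variables, let $M_T$ consist of the positive distributions that are Markov with respect to $T$. Then $E_0$ is a rounded form of the estimator of Chow and Liu [5].

**COROLLARY 1.** *For binary variables the rounded Chow–Liu estimator has bounded loss. For $m\geqslant3$, every computable estimator of a tree distribution satisfies $R_E(n)\geqslant^+\frac12m(m-2)\log n$.*

Indeed, up to a term independent of $T$, $\ell_T(q)$ is the sum of the mutual informations along the edges of $T$ [5]. Two distinct spanning trees can trade one edge each so that both remain trees, and if both had maximum weight, so do the new trees. Adjacent trees therefore differ in one edge. An edge adds $(m-1)^2$ dimensions, so $\delta_*=2(m-1)^2-2$.

**COROLLARY 2.** *Place coins on the edges of the complete bipartite graph with $s+s$ vertices, $s\geqslant2$, and let $\mathcal F$ consist of the matchings. On regular data the optimal loss of a computable estimator is $\frac12(s-1)\log n+O(1)$.*

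For coins $\delta_{ST}=|S\triangle T|-2$, which here is at most $2s-2$. Give the coins of one Hamiltonian cycle the same bias and leave the rest fair. This is a witness for two disjoint perfect matchings, so $\delta_*=\delta^*=2s-2$. The whole estimate occupies about $\frac12s\log n$ bits, so all but one parameter's worth of it can be wasted.

## 3. CONNECTIONS WITH ALGORITHMIC STATISTICS AND MATROID THEORY

The closest earlier results are Vovk's computable estimators for the Bernoulli model [18] and for two one-parameter Gaussian models [17]. He points out in [18] that they do not reach parameters of variable dimension. Within a single hypothesis we use his method, and Lemma 1 and Proposition 1 are adaptations of his arguments. The new part is the choice between hypotheses.

Two-part codes based on Kolmogorov complexity were studied by Barron and Cover [2] for density estimation and by Poland and Hutter [13] for Bernoulli prediction. Gács, Tromp, and Vitányi [8], Vereshchagin and Vitányi [16], and Adriaans and Vitányi [1] treat optimal two-part descriptions, including their noncomputability, when arbitrary finite sets or computable distributions may serve as models. Those results do not decide the question for a fixed parametric model, where rounded maximum likelihood is already within $O(\log n)$ of the optimum. We know of no earlier characterization of the kind given in Theorems 1 and 3.

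Informally, the difficulty comes from near ties. Suppose $M_i$ and $M_j$ fit the data almost equally well. Given the estimate in $M_j$, the tie leaves $d_{ij}-d_j-1$ coordinates of the estimate in $M_i$ free. The complexity of the estimate in $M_i$ minus that of the estimate in $M_j$ therefore lies roughly between

$$-\tfrac12(d_{ij}-d_i-1)\log n\quad\text{and}\quad\tfrac12(d_{ij}-d_j-1)\log n.$$

An algorithm cannot locate it in this interval and does best to assume the midpoint, $\frac14(d_i-d_j)\log n$. The error is then at most $\frac14\delta_{ij}\log n$. In a matroid, a near tie forces the two estimates to have nearly the same list of biases, and hence nearly the same complexity.

The combinatorial facts we need are classical: Gale's optimality property of the greedy basis [9] and the failure of the greedy algorithm outside matroids [7]. Lemma 2 is a form of the description of matroids by the edges of their polytopes, due to Gelfand, Goresky, MacPherson, and Serganova [10]. Lemma 4 is modelled on the success of greedy routing in Delaunay triangulations [3].

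Our loss, like that in Vovk's second theorem, is a worst case over samples. The samples in our lower bounds are fitted badly by every hypothesis, and we claim no advantage for the penalty $\frac14\log n$ on data drawn from the model. We also leave open the exact coefficient of $\log n$ when $0<\delta_*<\delta^*$.

## 4. PROOFS

### 4.1. Preliminaries

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We write $H$ for the binary entropy function and $\mathrm{KL}$ for the Kullback–Leibler divergence in bits. Besides Pinsker's inequality we use the standard bounds

$$\sum_a\bigl(\sqrt{q(a)}-\sqrt{p(a)}\bigr)^2\leqslant \mathrm{KL}(q\|p)\leqslant\log e\sum_a\frac{(q(a)-p(a))^2}{p(a)}.\tag{1}$$

A *hypothesis* is a set $\Theta_S$, $S\in\mathcal B$, in the setting of Section 1, and a family $M_i$ in that of Section 2. In the latter setting all samples are regular. Let $L_i(x)$ be the maximum log-likelihood under hypothesis $i$, and let $W_i(x)$ be a computable integer with $|W_i-L_i|\leqslant1$. For $\theta$ in hypothesis $i$ put

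$$g_\theta(x):=L_i(x)-\log P_\theta^n\{x\}\geqslant0.$$

In both settings we shall define a computable summary $z_i(x)$ with two properties.

(P1) For every $\theta$ in hypothesis $i$, $\;K(z_i(x)\mid n)\leqslant K(\theta\mid n)+C\log(2+g_\theta(x))$.

(P2) From $n$ and $z_i(x)$ one can compute a point $\theta$ of hypothesis $i$ with $g_\theta(x)\leqslant C$.

*Coins.* Let $k_c$ be the number of ones shown by coin $c$, and put

$$m_c:=\min(k_c,n-k_c),\qquad u_c:=\lceil\sqrt{m_c}\,\rceil,\qquad w_c:=n\bigl(1-H(m_c/n)\bigr).$$

Then $L_S=-Nn+\sum_{c\in S}w_c$. The summary $z_S$ records, for each $c\in S$, the integer $u_c$ and whether $k_c>n/2$. For $\theta\in\Theta_S$, (1) gives

$$g_\theta=n\sum_{c\in S}\mathrm{KL}(k_c/n\,\|\,\theta_c)\geqslant\sum_{c\in S}\Bigl(\sqrt{m_c}-\sqrt{n\min(\theta_c,1-\theta_c)}\Bigr)^2.\tag{2}$$

So each $u_c$ is within $\sqrt{g_\theta}+2$ of an integer computable from $n$ and a Gödel number of $\theta$. This proves (P1).

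For (P2) put $t_c:=\min(u_c^2/n,\frac12)$ for $c\in S$. Take $\theta_c:=1-t_c$ if $k_c>n/2$, and $\theta_c:=t_c$ otherwise. We have $m_c\leqslant nt_c\leqslant m_c+3\sqrt{m_c}$. Coin $c$ therefore contributes nothing to $g_\theta$ if $m_c=0$, and by (1) at most $18\log e$ otherwise.

*Exponential families.* Choose $d_i$ rational vectors which, with the constant $1$, form a basis of $V_i$. Let $\tau_i(q)\in\mathbb R^{d_i}$ be the vector of their expectations under $q$. We use the following standard facts [4]. The map $\tau_i$ is a diffeomorphism of $M_i$ onto the open convex set $\tau_i(\Delta)$, and $\pi_i(q)$ is the unique member of $M_i$ with the same $\tau_i$ as $q$. Hence $\pi_i$ is a smooth computable function of $\tau_i$ and a submersion onto $M_i$. The function $\ell_i$ is smooth and convex, with differential $\log\pi_i(q)$ at $q$. For $p\in M_i$ we have $\log\pi_i(q)-\log p\in V_i$, and so, by Pinsker's inequality,

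$$\ell_i(q)-\langle q,\log p\rangle=\mathrm{KL}(\pi_i(q)\|p)\geqslant\kappa\,|\tau_i(q)-\tau_i(p)|^2.\tag{3}$$

For a sample with frequency vector $q$ we have $L_i=n\ell_i(q)$, and we put $z_i:=\lfloor\sqrt n\,\tau_i(q)\rfloor$ coordinatewise. Property (P1) follows from (3) as before.

For (P2) take $\pi_i(q')$, where $q'$ is the frequency vector of the first regular sample of size $n$ with the same $z_i$. By compactness, $\pi_i(q)-\pi_i(q')=O(n^{-1/2})$ and the coordinates of $\pi_i(q')$ are bounded away from zero. Now apply (1) and the equality in (3).

A *selector* $\sigma$ assigns a hypothesis to each sample. Put

$$\Lambda_i(x):=K(z_i(x)\mid n)-L_i(x),\qquad R_\sigma(n):=\max_x\bigl(\Lambda_{\sigma(x)}(x)-\min_i\Lambda_i(x)\bigr).$$

**LEMMA 1.** *In both settings $\mathrm{DL}(x)=^+\min_i\Lambda_i(x)$. From every selector $\sigma$ one can compute an estimator $E$ with $R_E=^+R_\sigma$. From every estimator $E$ one can compute a selector $\sigma$ with $R_\sigma\leqslant^+R_E$. The constants depend only on the model.*

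*Proof.* The function $C\log(2+g)-g$ is bounded above for $g\geqslant0$. Hence (P1) gives $\Lambda_i\leqslant^+\mathrm{DL}_\theta$ for all $\theta$ in hypothesis $i$. The point supplied by (P2) satisfies the reverse inequality. This proves the first two assertions.

For the third, let $\theta=E(x)$. In the coin setting, search for $S\in\mathcal B$ such that $|\theta_c-\frac12|<1/n$ for all $c\notin S$, and obtain $\theta'$ by setting these coordinates to $\frac12$. In the other setting, search for $i$ such that $\theta(a)<(1+1/n)\pi_i(\theta)(a)$ for all $a$, and put $\theta':=\pi_i(\theta)$. The strict inequalities are semidecidable and hold for some hypothesis, so the search terminates. Let $\sigma(x)$ be its result.

We have $P^n_\theta\{x\}\leqslant^\cdot P^n_{\theta'}\{x\}$. Also $K(\theta'\mid n)\leqslant^+K(\theta\mid n)$, because $\theta'$ is the image of $\theta$ under one of finitely many fixed computable maps. Thus $\Lambda_{\sigma(x)}\leqslant^+\mathrm{DL}_{\theta'}\leqslant^+\mathrm{DL}_\theta$. ∎

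From now on we work with selectors. The estimator $E_\lambda$ is obtained through (P2) from the selector $\sigma_\lambda$ that takes the first $i$ maximizing $W_i-\lfloor\lambda d_i\log n\rfloor$.

*Proof of Proposition* 1. Let $\theta\in\Theta_S$. Since $\mathrm{DL}\leqslant^+\Lambda_S$, the sum in question is at most a constant times

$$\sum_\zeta\Bigl(\max_{x:\,z_S(x)=\zeta}2^{-g_\theta(x)}\Bigr)\,2^{K(\zeta\mid n)}\sum_{x:\,z_S(x)=\zeta}2^{-K(x\mid n)}.$$

By the coding theorem [12], the inner sum is $\leqslant^\cdot2^{-K(\zeta\mid n)}$. By (2), the sum of the maxima is bounded. ∎

### 4.2. Proof of Theorem 1

Necessity follows from Theorem 2(a), which is proved next. For sufficiency, let $\mathcal F$ be a matroid. Examine the coins in nondecreasing order of $m_c$, keeping a coin whenever the kept set remains in $\mathcal F$. Select the resulting set $S\in\mathcal B$.

Let $T\in\mathcal B$; then $|T|=|S|$. List $S$ as $c_1,c_2,\dots$ in the order of selection, and list $T$ as $c'_1,c'_2,\dots$ in nondecreasing order of $m_c$. We claim that $m_{c_t}\leqslant m_{c'_t}$ for every $t$. By the matroid property, one of $c'_1,\dots,c'_t$ lies outside $\{c_1,\dots,c_{t-1}\}$ and can be added to it. If the claim failed, this coin would have been examined before $c_t$ and kept, a contradiction.

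For $0\leqslant\alpha<\beta\leqslant\frac12$,

$$H(\beta)-H(\alpha)=\mathrm{KL}(\alpha\|\beta)+H'(\beta)(\beta-\alpha)\geqslant(\sqrt\beta-\sqrt\alpha)^2.$$

Consequently

$$g:=L_S-L_T\geqslant\sum_t\bigl(\sqrt{m_{c'_t}}-\sqrt{m_{c_t}}\bigr)^2,$$

and $|u_{c_t}-u_{c'_t}|\leqslant\sqrt g+1$ for all $t$. We can recover $z_S$ from $z_T$, these differences, and a bounded number of further bits. Therefore

$$\Lambda_S-\Lambda_T\leqslant C\log(2+g)-g\leqslant^+0.$$

Since $T$ was arbitrary, the loss is bounded. ∎

### 4.3. Proof of Theorem 2

For $v\in\mathbb R^N$ write $v(U):=\sum_{c\in U}v_c$.

**LEMMA 2.** *If $\mathcal F$ is not a matroid, there are a rational $v\in(0,1)^N$ and sets $S,T\in\mathcal B$ with $|S\setminus T|\geqslant2$ such that the maximizers of $v(U)$ over $U\in\mathcal B$ are exactly $S$ and $T$.*

*Proof.* Take $S_0,T_0\in\mathcal F$ with $s:=|S_0|<|T_0|$ such that no element of $T_0\setminus S_0$ can be added to $S_0$. Give weight $s+2$ to the elements of $S_0$, weight $s+1$ to those of $T_0\setminus S_0$, and weight $0$ to the others. Perturb these weights slightly to a positive vector $v^0$ whose subset sums are all different.

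The greedy set $G$, built in decreasing order of weight, has weight close to $s(s+2)<(s+1)^2$. So it is lighter than $T_0$ and is not the maximizer for $v^0$. It is, however, the unique maximizer for a vector $v^1$ whose coordinates are distinct powers of $2$ in the same order.

After a small perturbation of its endpoints, the segment $[v^0,v^1]$ crosses the distinct hyperplanes $v(U)=v(U')$ one at a time. At some crossing $v$ the maximizer changes, say from $S$ to $T$. The indicator vectors of any two maximizers at $v$ differ by $\pm(1_S-1_T)$, so there is no third maximizer.

Both $S\setminus T$ and $T\setminus S$ are nonempty. They are not both singletons, since the coordinates remain distinct along the segment. Exchanging names if necessary, $|S\setminus T|\geqslant2$. Finally, the conditions on $v$ are one equation and some strict inequalities, all linear and homogeneous with integer coefficients. So $v$ can be taken rational and in $(0,1)^N$. ∎

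Take such $v,S,T$, and number the coins so that $1,2\in S\setminus T$. We shall write an arbitrary number into the count of coin 1 and use coin 2 to keep $S$ and $T$ nearly tied.

Define the computable numbers $t_c\in(0,\frac12)$ by $1-H(t_c)=v_c$. Choose closed rational intervals $J_c\subset(0,\frac12)$, containing $t_c$ in their interiors, and $\eta>0$ such that

$$L_U\leqslant L_T-\eta n\qquad(U\in\mathcal B\setminus\{S,T\})\tag{4}$$

whenever $k_c/n\in J_c$ for all $c$. Put $l:=\lfloor\frac12\log n\rfloor-b$, where $b$ is a large integer constant. For large $n$ and each integer $0\leqslant y<2^l$, we compute from $n$ and $y$ a sample $x_y$ with the following counts.

* $k_1=(s_n+y)^2$, where the integer $s_n$ depends only on $n$ and is within $1$ of $\sqrt{nt_1}$.
* For $c\geqslant3$, $k_c$ depends only on $n$ and is within $1$ of $nt_c$.
* $k_2\in nJ_2$ is chosen so that $L_S-L_T=^+l/2$.

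To see that the last choice is possible, note that $k_1/n-t_1=O(2^{-b})+o(1)$. Since $v(S)=v(T)$, taking $k_2$ nearest to $nt_2$ gives $|L_S-L_T|\leqslant(O(2^{-b})+o(1))n$. As $k_2$ runs through $nJ_2$, the difference $L_S-L_T$ moves in bounded steps, by at least $\kappa n$ in each direction, with $\kappa$ independent of $b$. So for large $b$ and $n$ we have $k_1/n\in J_1$, and a suitable $k_2$ exists and can be found by search.

The summary $z_T(x_y)$ is computable from $n$. Given $n$, the summary $z_S(x_y)$ and the number $y$ are computable from each other, because $u_1=s_n+y$. Hence

$$\Lambda_S(x_y)-\Lambda_T(x_y)=^+K(y\mid n)-l/2.$$

By (4), $\Lambda_U(x_y)-\Lambda_T(x_y)\geqslant^+\eta n$ for all other $U$. For any selector put $Y_n:=\{y<2^l\mid\sigma(x_y)=S\}$. With constants independent of $\sigma$,

$$\begin{aligned}y\in Y_n&\ \Rightarrow\ R_\sigma(n)\geqslant^+K(y\mid n)-l/2,\\ y\notin Y_n&\ \Rightarrow\ R_\sigma(n)\geqslant^+l/2-K(y\mid n).\end{aligned}\tag{5}$$

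(a) Let $\sigma$ be computable. If $Y_n$ contains every $y<2^l$, it contains one with $K(y\mid n)\geqslant l$. Otherwise the least $y\notin Y_n$ has $K(y\mid n)=^+0$. In both cases (5) gives $R_\sigma(n)\geqslant^+l/2=^+\frac14\log n$.

(b) We adapt the usual proof that Kolmogorov complexity computes the halting problem. If the $n$th machine halts after exactly $t$ steps, let $y(n)$ be the least $y<2^l$ that no description shorter than $l$ produces from $n$ within $t$ steps. This defines a partial computable function, so $K(y(n)\mid n)=^+0$, with a constant independent of $\sigma$.

Let $\sigma$ be obtained from the given estimator by Lemma 1. If $C_0$ is large enough, (5) shows two things for all large $n$: every $y\in Y_n$ has $K(y\mid n)<l$, and $y(n)\in Y_n$ whenever $y(n)$ is defined. Using $\sigma$, find $Y_n$. Then find a time $t'$ by which all its members have been produced by descriptions shorter than $l$. If the $n$th machine halted at a time $t\geqslant t'$, we would have $y(n)\notin Y_n$. So it halts before $t'$ or never, which decides halting for all large $n$.

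Conversely, the halting problem computes $K$, and hence a selector minimizing $K(z_S\mid n)-W_S$. This selector has bounded loss. ∎

### 4.4. Proof of Theorem 3

For $i\ne j$ put $e_{ij}:=d_{ij}-d_j-1\geqslant0$. Then $\delta_{ij}=e_{ij}+e_{ji}$ and

$$\frac{e_{ij}}2=\frac{\delta_{ij}}4+\frac{d_i-d_j}4.\tag{6}$$

The first lemma bounds how much more complex one summary can be than another in a near tie.

**LEMMA 3.** *For $i\ne j$ and all regular samples,*

$$K(z_i\mid n)\leqslant K(z_j\mid n)+\tfrac12e_{ij}\log n+C\log(2+|L_i-L_j|).$$

*Proof.* Fix $n$, the value of $z_j$, and the value $G$ of $|W_i-W_j|$. Let $Q$ be the set of frequency vectors of the regular samples with these values, and put $h:=\sqrt{(G+2)/n}$. On $Q$ the vector $\tau_j$ varies by at most $Ch$, and $|\ell_i-\ell_j|\leqslant h^2$.

We shall split $Q$ into at most $C(1+1/h)^{e_{ij}}$ classes, on each of which $\tau_i$ varies by at most $Ch$. Then $z_i$ takes at most $Cn^{e_{ij}/2}(G+2)^{d_i/2}$ values on $Q$. The list of these values is computable from $n$, $z_j$, and $G$, and the lemma follows.

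Let $r:=\dim V_i-\dim(V_i\cap V_j)$. If $M_i$ and $M_j$ are disjoint, then $d_{ij}=d_j+r+1$ and $e_{ij}=r$. The vector $\tau_i$ is an affine function of $\tau_j$ and $r$ further bounded coordinates. It suffices to divide the range of each of these into intervals of length $h$.

Suppose now that $M_0:=M_i\cap M_j$ is nonempty. Then $e_{ij}=r-1$, so we must use the tie to save one dimension. The set $M_0$ is an exponential family with space $V_i\cap V_j$. Define $\pi_0$ and $\ell_0$ for it as before. Note that $\pi_0$ is a smooth function of $\tau_i$, and also of $\tau_j$. For $k\in\{i,j\}$, (3) shows that

$$F_k:=\ell_k-\ell_0=\mathrm{KL}(\pi_k\|\pi_0)$$

is a smooth nonnegative function of $\tau_k$.

A nonnegative $C^2$ function $F$ on an open set satisfies $|\nabla F|^2\leqslant CF$ on compact subsets (Glaeser's inequality [11]). So $\rho_k:=\sqrt{F_k}$ is a Lipschitz function of $\tau_k$ on compact subsets of $\tau_k(\Delta)$. On $Q$, therefore, $\rho_j$ varies by at most $Ch$. Since $|\rho_i-\rho_j|\leqslant h$ there, so does $\rho_i$.

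Write

$$\tau_i(q)=\tau_i(\pi_0(q))+s(q).$$

The first term varies by at most $Ch$ on $Q$. The second is bounded and lies in a fixed $r$-dimensional space, because $q-\pi_0(q)$ is orthogonal to $V_i\cap V_j$. By (3), $\rho_i(q)\geqslant\kappa|s(q)|$.

For $0\leqslant t\leqslant1$ put $q_t:=tq+(1-t)\pi_0(q)$. These points lie in a fixed compact subset of $\Delta$. Along this segment $\pi_0$ is constant, so $s(q_t)=ts(q)$ and $\ell_0$ is affine. Thus $F_i(q_t)$ is convex in $t$ and vanishes at $0$, whence $F_i(q_t)\leqslant tF_i(q)$. It follows that

$$\rho_i(q)-\rho_i(q_t)\geqslant(1-\sqrt t)\,\rho_i(q)\geqslant\kappa(1-t)|s(q)|=\kappa\,|\tau_i(q)-\tau_i(q_t)|.\tag{7}$$

Divide the unit sphere of the $r$-dimensional space into at most $C(1+1/h)^{r-1}$ pieces of diameter at most $h$. Classify $q\in Q$ by the piece containing the direction of $s(q)$. The points with $s(q)=0$ form one more class, which clearly has the required property.

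Let $q,q'$ be in the same class, with $0<|s(q')|\leqslant|s(q)|$, and take $t:=|s(q')|/|s(q)|$. Then $|\tau_i(q_t)-\tau_i(q')|\leqslant Ch$. So $\rho_i(q_t)$ is within $Ch$ of $\rho_i(q')$, and hence of $\rho_i(q)$. By (7), $|\tau_i(q)-\tau_i(q_t)|\leqslant Ch$. Therefore $|\tau_i(q)-\tau_i(q')|\leqslant Ch$. ∎

The second lemma reduces every near tie to near ties between adjacent families.

**LEMMA 4.** *Let $q\in\Delta$ and $\alpha\in\mathbb R$. If $J:=\{j\mid\ell_j(q)\geqslant\alpha\}$ is nonempty, it induces a connected subgraph of the adjacency graph.*

*Proof.* Let $U$ be the open set of points of $\Delta$ at which all the best families belong to $J$. Let $U_0$ be its component containing $q$.

Take $j\in J$ and put $p:=\pi_j(q)$. We claim that the segment $[q,p]$ lies in $U$. Let $M_i$ be best at $q'\in[q,p]$, and put $p':=\pi_i(q')$. The linear function $\langle\,\cdot\,,\log p'-\log p\rangle$ is nonnegative at $q'$. It is either identically zero or negative at $p$. In both cases it is nonnegative at $q$, so

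$$\ell_i(q)\geqslant\langle q,\log p'\rangle\geqslant\langle q,\log p\rangle=\ell_j(q)\geqslant\alpha.$$

This proves the claim.

The open set $U_0$ therefore meets $M_j$. Every other family meets $M_j$ in a proper affine subspace or not at all, so $U_0$ contains a point of $M_j$ lying in no other family. At this point, and near it, $M_j$ is the only best family.

Let $Z\subseteq\Delta$ be the set where two of the $\pi_i$ coincide or three of the $\ell_i$ coincide. We show that $Z$ is a finite union of submanifolds of codimension at least $2$.

First consider the set $\{\pi_i=\pi_j\}$. It is empty unless $M_i$ and $M_j$ meet. If they meet, $M_{ij}$ has space $V_i+V_j$, and matching expectations shows that the set is the preimage of $M_i\cap M_j$ under the maximum likelihood map onto $M_{ij}$. That map is a submersion, so the codimension is $2d_{ij}-d_i-d_j\geqslant2$.

Next consider a point $q'$ where $\ell_i=\ell_j=\ell_k$ and $\pi_i,\pi_j,\pi_k$ are distinct. The differentials of $\ell_i-\ell_k$ and $\ell_j-\ell_k$ are $\log(\pi_i/\pi_k)$ and $\log(\pi_j/\pi_k)$. Suppose they are dependent on the tangent space of $\Delta$. Then a nontrivial combination of them is a constant function on $A$, and the constant is zero because both have mean zero under $q'$. So $\log\pi_i,\log\pi_j,\log\pi_k$ are collinear, and one of the three distributions is a proper weighted geometric mean of the other two. By Hölder's inequality its total mass is less than $1$, a contradiction. The differentials are thus independent, and such points form a submanifold of codimension $2$.

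Removing finitely many submanifolds of codimension at least $2$ leaves a connected open set connected. So $U_0\setminus Z$ is connected. It is covered by the nonempty, relatively closed sets

$$\{q'\in U_0\setminus Z\mid M_j\text{ is best at }q'\},\qquad j\in J.$$

Their intersection graph is therefore connected, and a common point of two of them is a witness of adjacency. ∎

The third lemma supplies the hard samples.

**LEMMA 5.** *Let $M_i,M_j$ be adjacent, let $\gamma(n)=O(\log n)$ be a computable integer function, and let $\sigma$ be a computable selector. For every large $n$ there is a regular sample $x$ with $L_i-L_j=^+\gamma(n)$ for which one of the following holds:*

(i) *$\sigma(x)=i$ and $\Lambda_i-\Lambda_j\geqslant^+\frac12e_{ij}\log n-\gamma(n)$;*

(ii) *$\sigma(x)=j$ and $\Lambda_j-\Lambda_i\geqslant^+\frac12e_{ji}\log n+\gamma(n)$;*

(iii) *$L_{\sigma(x)}\leqslant L_i-\kappa n$.*

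*Proof.* Let $q^*$ be a witness with all coordinates greater than $\varepsilon$. Choose a neighbourhood $B$ of $q^*$, defined by rational bounds on the coordinates, on which all coordinates exceed $\varepsilon$ and $\ell_k\leqslant\ell_i-\kappa$ for $k\ne i,j$.

The differential of $\ell_i-\ell_j$ at $q^*$ is the nonconstant function $\psi:=\log\pi_i(q^*)-\log\pi_j(q^*)$. The space of $M_{ij}$ is $V_i+V_j+\mathbb R\psi$, of dimension $d_{ij}+1$. Complete $1,\psi$ to a basis of it using $d_{ij}-1$ of the vectors defining $\tau_i$ and $\tau_j$. Let $\tau(q)$ be the vector of their expectations. Then $(\tau,\ell_i-\ell_j)$ is a submersion at $q^*$. So the image of a compact neighbourhood of $q^*$ interior to $B$ contains a neighbourhood of $(\tau(q^*),0)$.

For large $n$ this compact neighbourhood therefore contains at least $\kappa n^{(d_{ij}-1)/2}$ points with $\ell_i-\ell_j=\gamma(n)/n$ whose values of $\tau$ form a grid of mesh $2n^{-1/2}$. Round them to frequency vectors. This changes $\tau$ and $\ell_i-\ell_j$ by $O(1/n)$, and the resulting pairs $(z_i,z_j)$ are distinct. By exhaustive search we can thus compute from $n$ a set $X_n$ of at least $\kappa n^{(d_{ij}-1)/2}$ samples with frequencies in $B$, with $|W_i-W_j-\gamma(n)|\leqslant C$, and with distinct pairs $(z_i,z_j)$.

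If $\sigma$ chooses a third family on some member of $X_n$, then (iii) holds. Otherwise, by symmetry, suppose it chooses $i$ on at least half of $X_n$. Let $\zeta$ be the first most frequent value of $z_j$ among these samples. It is computable from $n$, so $K(\zeta\mid n)=^+0$.

Since $z_j$ takes $O(n^{d_j/2})$ values, at least $\kappa n^{e_{ij}/2}$ of these samples have $z_j=\zeta$. Their summaries $z_i$ are distinct, so one of them has $K(z_i\mid n)\geqslant^+\frac12e_{ij}\log n$. This sample satisfies (i). ∎

We can now prove the three parts of the theorem.

(a) Apply Lemma 5 to an adjacent pair with $\delta_{ij}=\delta_*$, taking $\gamma(n)=^+\frac14(d_i-d_j)\log n$. By (6), cases (i) and (ii) both give $R_\sigma(n)\geqslant^+\frac14\delta_*\log n$. Case (iii) gives $R_\sigma(n)\geqslant\kappa n-O(\log n)$.

(b) Let $i:=\sigma_0(x)$ and let $j$ be arbitrary. Put $L:=\max_kL_k$ and $g:=L-L_j$. Since $L_i\geqslant L-2$, Lemma 4 gives a path of bounded length from $j$ to $i$ in the adjacency graph, along which $L_k\geqslant L-g-2$. Consecutive families $k,k'$ on the path have $e_{kk'}=e_{k'k}=0$ and $|L_k-L_{k'}|\leqslant g+2$. Applying Lemma 3 at each step, we get

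$$\Lambda_i-\Lambda_j\leqslant C\log(2+g)-g+2\leqslant^+0.$$

(c) Let $\sigma_\lambda(x)=i\ne j$, and put $g:=L_i-L_j-\lambda(d_i-d_j)\log n$. Then $g\geqslant-3$. Lemma 3 and (6) give

$$\begin{aligned}\Lambda_i-\Lambda_j\leqslant{}&\Bigl(\frac{\delta_{ij}}4+\Bigl(\frac14-\lambda\Bigr)(d_i-d_j)\Bigr)\log n\\&-g+C\log\bigl(2+|g|+|\lambda(d_i-d_j)|\log n\bigr).\end{aligned}\tag{8}$$

The second line is at most $O(\log\log n)$, and at most $O(1)$ if $d_i=d_j$. Take $\lambda=\frac14$. ∎

### 4.5. Proof of Theorem 4

By Lemma 4 the two families are adjacent. The bound for all computable estimators is therefore Theorem 3(a). The upper bound on $R_{E_\lambda}$ follows from (8).

For the matching lower bound, name the families $i,j$ so that $(\frac14-\lambda)(d_i-d_j)\geqslant0$. Apply Lemma 5 to $\sigma_\lambda$ with

$$\gamma(n)=^+\lambda(d_i-d_j)\log n+\log\log n.$$

For large $n$, the selector $\sigma_\lambda$ chooses $i$ on every sample with $L_i-L_j=^+\gamma(n)$. So case (i) holds, and by (6),

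$$R_{\sigma_\lambda}(n)\geqslant^+\Bigl(\frac{\delta_{12}}4+\Bigl|\lambda-\frac14\Bigr|\,|d_1-d_2|\Bigr)\log n-\log\log n.$$

By Lemma 1, $R_{E_\lambda}=^+R_{\sigma_\lambda}$. ∎
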